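# Approximate Universality of Reaction-Diffusion Systems with Two Molecules and a Single Diffuser: Characterization Based on Return Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only one species of a reaction-diffusion system diffuses, an equilibrium needs at least three species to have a Turing instability with a finite dominant wavenumber. We show that two species suffice for this, and for much more, once the kinetics oscillates. We consider one immobile and one diffusing species on an interval, with autonomous, spatially homogeneous kinetics and no-flux boundary conditions, and prove three results. (i) A continuous map of profiles can be approximated on compact sets by the return maps of such systems if and only if it respects the reflection symmetries of the interval and of its equal subdivisions, and is nondecreasing on constant profiles. (ii) The Floquet spectral radii of the spatial modes of a homogeneous limit cycle can approximate any convergent nonnegative sequence whose zeroth term is less than one. (iii) Every diffeomorphism of a closed manifold occurs, after an arbitrarily small $C^1$ perturbation, on an attracting invariant manifold whose profiles approximate any prescribed continuous family of positive patterns. The kinetics is polynomial, and of mass-action type in (ii) and (iii). Its degree is not bounded. An example shows a Turing instability that develops into a prescribed pattern.

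## 1. Introduction

Turing's mechanism of pattern formation [20] uses two substances that diffuse at different rates. Engineered cell populations often have only one diffusible signal, and all other components stay inside the cells. This has raised the question of which patterns a single diffuser can produce, and how many molecules are needed to produce them [11, 17, 10].

Miyazako, Hori and Hara [17] studied the question near a homogeneous equilibrium. They separated Type-I Turing instability, in which a finite spatial mode dominates, from Type-II instability, in which arbitrarily fine modes dominate. They showed that Type-I instability is impossible with two molecules and possible with three, and three-component circuits were accordingly proposed as the minimal ones [10]. The theory of nonconstant steady states is also restrictive. With one diffuser, all regular ones in a convex domain are unstable under a nondegeneracy condition [16, 5]. Recent single-morphogen models obtain patterns from a discrete cell lattice [24], or from compartments that supply several diffusing fields [15, 23].

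These obstructions concern steady states. Diffusion is known to be able to destabilize a synchronous oscillation [13, 14], even when it couples only one variable [7]. We therefore ask what an oscillating system with two molecules and one diffuser can do. The natural object is its return map, which takes the profile of the immobile molecule at the start of a cycle to its profile at the end. Our contributions, all for an interval, are the following.

- (i) We determine the closure of the set of these return maps. Symmetry, and monotonicity on constant profiles, are the only constraints (Theorem 1). For maps of finitely many modes, and away from profiles with extra symmetry, the approximation holds in $C^1$ (Theorem 2).
- (ii) We show that the dispersion relation of a homogeneous limit cycle can be prescribed up to an arbitrarily small error. In particular, any finite set of nonzero modes can be exactly the set of unstable modes (Theorem 3).
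- (iii) We show that the dynamics on an attracting manifold and the positive patterns displayed along it can be prescribed independently, again up to an arbitrarily small error (Theorem 4). This gives stable patterns of any shape, cyclic sequences of patterns, and every hyperbolic attractor of a diffeomorphism of a closed manifold.

The patterns have large amplitude, and the immobile molecule displays them during all but an arbitrarily small fraction of the time. The number of molecules is optimal, because a scalar equation has a Lyapunov function and cannot oscillate.

The closest earlier results are realization theorems for parabolic equations. Those of Poláčik [19] and of Dancer and Poláčik [6] use gradient-dependent nonlinearities in higher-dimensional domains. Those of Vakulenko use many components [21], or two diffusing components with space-dependent sources in a planar domain [22]. Cotler and Rubinfien [4] simulate Turing machines with many species, in states that are essentially homogeneous. To our knowledge, no realization theorem has been published for one ordinary differential equation coupled to one heat equation with homogeneous kinetics.

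Three ideas in our proof have precedents. A clock with two alternating registers is standard in continuous-time computation [3, 4]. Alternating pointwise maps with Fourier multipliers is the architecture of Fourier neural operators, whose universality was proved with many channels and position-dependent biases [12]. We have one channel and no dependence on position. New Fourier modes are generated by nonlinear interaction, as in geometric control [1].

Section 2 introduces the return map, and Section 3 defines realizability and Turing instability of a cycle. Section 4 constructs the kinetics. Section 5 proves the four theorems, Section 6 gives an example, and Section 7 concludes.

We use the following notation. The space $X:=H^1(0,\pi)$ carries its Hilbert norm, scaled so that $\max|u|\le\|u\|$. The functions $\phi_k(\xi):=\cos k\xi$, $k\ge0$, form an orthogonal basis. We write $u=\sum_k a_k(u)\phi_k$, $P_ku:=a_k(u)\phi_k$, $\bar u:=a_0(u)$ and $\Pi_K:=P_0+\dots+P_K$. The range of $\Pi_K$ is $E_K$, and $E_J:=\operatorname{span}\{\phi_j:j\in J\}$ for a finite set $J$. The closed unit ball of $Y:=\ker P_0$ is $W$. Convergence in $C^1(B)$ means uniform convergence on $B$ of the maps and, in operator norm, of their derivatives.

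## 2. Formulation by Return Maps

### 2.1 Two molecules and a single diffuser

Let $u$ and $v$ be the concentrations of the immobile molecule and of the diffuser. By rescaling space and time we may take the domain to be $[0,\pi]$ and the diffusion coefficient to be one. The system is

$$
u_t=f(u,v),\qquad v_t=\nabla^2v+g(u,v),\qquad v_\xi(0,t)=v_\xi(\pi,t)=0,\tag{1}
$$

where $F=(f,g)$ is smooth. We call it *polynomial* if $f$ and $g$ are polynomials. We call it a *mass-action system* if, in addition, $u$ divides $f$ and $v$ divides $g$. Each term of $f$ then comes from a reaction $iU+jV\to(i\pm1)U+jV$, and likewise for $g$.

Solutions are mild solutions $z=(u,v)$ in $X\times X$. We need the following standard facts (see [8, Section 3.4]).

**Lemma 1.** *Suppose that the solutions starting in a bounded set $Z$ are uniformly bounded for $0\le t\le t_*$. Then the same holds on a uniform neighborhood of $Z$ and for a slightly longer time. There the map $(t,z(0))\mapsto z(t)$ is smooth, with bounded derivatives, for $t$ bounded away from zero. If $F$ changes by $o(1)$ in $C^3$ on a uniform neighborhood of the values of these solutions, then $z(t)$ changes by $o(1)$ uniformly. So do its first derivatives, for $t$ bounded away from zero.*

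**Proof.** Put $\mathcal A:=\operatorname{diag}(0,\nabla^2)$ and $t=\tau s$ with $0\le s\le1$. In the variable $s$,

$$
z(s)=e^{\tau s\mathcal A}z(0)+\tau\int_0^se^{\tau(s-s')\mathcal A}F(z(s'))\,ds'.
$$

The map $z\mapsto F(z)$ is smooth on $X\times X$, with derivatives bounded on bounded sets. The semigroup is contractive, and $\|\partial_\tau^je^{\tau s\mathcal A}\|\le(j/\tau)^j$. The derivatives of $z$ with respect to $(\tau,z(0))$ therefore solve linear Volterra equations with bounded kernels. All the claims follow from Gronwall's inequality. $\square$

### 2.2 The return map

Fix a level $c$, and consider the solution with $u(0)=u_0$ and $v(0)=c+w$, where $w\in Y$. We say that it *completes a cycle* at time $\tau$ if $\bar v(t)-c$ has exactly three zeros in $[0,\tau]$, including $0$ and $\tau$, all of them simple, and is increasing at $t=0$. The return map is

$$
\mathcal R(u_0,w):=(u(\tau),\,v(\tau)-c)\in X\times Y.
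$$

By Lemma 1 and the implicit function theorem, $\mathcal R$ is smooth on an open set.

Equation (1) has the following symmetries. For $d\ge1$, let $X_d$ be the closed span of $\phi_0,\phi_d,\phi_{2d},\dots$, and define $\sigma_d$ on $X_d$ by $\sigma_d\phi_{dk}:=(-1)^k\phi_{dk}$. The elements of $X_d$ are the restrictions of even $2\pi/d$-periodic functions, and $\sigma_d$ is the shift by $\pi/d$. Equivalently, $\sigma_d$ reflects each of the $d$ equal subintervals. A profile is *primitive* if it lies in no $X_d$ with $d\ge2$, that is, if $\gcd\{k\ge1:a_k\ne0\}=1$.

## 3. Definitions of Realizability and of Turing Instability of a Cycle

**Definition 1.** *Let $B\subset X$ be bounded, $T:B\to X$ and $\delta>0$. System (1) realizes $T$ on $B$ within $\delta$ if, for some level $c$, every solution with $(u_0,w)\in B\times W$ completes a cycle and satisfies the following.*

*(a) $\|\mathcal R(u_0,w)-(T(u_0),0)\|<\delta$.*

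*(b) There is an interval $[t_1,t_2]\subset[0,\tau]$ of length less than $\delta\tau$ such that $\|u(t)-u_0\|<\delta$ on $[0,t_1]$ and $\|u(t)-T(u_0)\|<\delta$ on $[t_2,\tau]$.*

*The realization is in $C^1$ if $T$ is $C^1$ near $B$ and the derivative of the difference in (a) also has norm less than $\delta$.*

Thus the immobile molecule displays $u_0$, passes through a relatively short transition, and then displays $T(u_0)$.

**Definition 2.** *A continuous map $T:X\to X$ is realizable if, for every compact $B\subset X$ and every $\delta>0$, some polynomial system realizes $T$ on $B$ within $\delta$.*

Next consider a spatially homogeneous periodic solution of (1), and let $A(t)$ be the Jacobian of $F$ along it. Mode $k$ of the linearized equation obeys

$$
\Sigma_k:\qquad \dot x=\bigl(A(t)-\operatorname{diag}(0,k^2)\bigr)x .
$$

For $k\ge1$, let $\rho_k$ be the spectral radius of the monodromy matrix of $\Sigma_k$. Let $\rho_0$ be the nontrivial Floquet multiplier of $\Sigma_0$. The sequence $(\rho_k)$ is the dispersion relation of the cycle.

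**Definition 3.** *The cycle is Type-I Turing unstable if $\rho_0<1<\sup_k\rho_k$ and $\limsup_{k\to\infty}\rho_k<\sup_k\rho_k$.*

**Remark 1.** Definition 3 adapts the notion of [17] to a periodic base state. The impossibility theorem for two molecules in [17] and the instability theorems of [16, 5] concern steady states, so our results are consistent with them.

## 4. Construction of Return Maps from Gates

In our construction the diffuser is both a clock and a signal. Its mean rises steadily, and different ranges of $v$ trigger different operations on $u$. Between operations, diffusion resynchronizes the clock while $u$ is frozen.

### 4.1 Holds, stages and gates

A *hold* is a rectangle of the $(u,v)$-plane, possibly unbounded, on which $F=(0,\gamma)$ with a constant *speed* $\gamma\ne0$. While a solution takes its values in a hold, $u$ does not change, $\bar v$ moves at speed $\gamma$, and $v-\bar v$ solves the heat equation.

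A *stage* is a smooth field $F$ together with two holds, the entrance and the exit. Each is the product of an open $u$-interval and an open $v$-half-line. The flow points toward the finite end of the entrance and away from the finite end of the exit.

A stage *works on* a bounded set $B\subset X$ if there are a constant $v_0$ and a time $t_*$ such that the solutions with initial data $(u_0,v_0)$, $u_0\in B$, have the following properties:

- they are uniformly bounded in $X\times X$ up to time $t_*$;
- their values at time $0$ lie in a compact subset of the entrance;
- their values at time $t_*$ lie in a compact subset of the exit.

By the maximum principle they then stay in the exit. The map $\Gamma(u_0):=u(t_*)$ is the *action* of the stage. By Lemma 1, the stage also works on a uniform neighborhood of $B$.

A *gate* is a stage whose entrance is a lower half-plane and whose exit is an upper half-plane. It is a *unit gate* if both speeds are one. Since $u$ does not diffuse, it can be rescaled freely. If the gate $(f,g)$ has action $\Gamma$, then for $\eta>0$ the gate $(\eta^{-1}f(\eta u,v),\,g(\eta u,v))$ has action $\eta^{-1}\Gamma(\eta u)$.

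Two stages with matching speeds are *joined* by translating the second in $v$, so that its entrance overlaps the exit of the first in a hold. Only the values of the field near the points that solutions visit are relevant.

**Lemma 2.** *Consider stages with actions $\Gamma_1,\dots,\Gamma_n$. Suppose that the first works on $B$, and that each later one works on the image of $B$ under its predecessors. Join them by holds of length at least $\ell$. Choose a starting level in the first entrance and a final level in the last exit, each at distance at least $\ell$ from the finite end. Start with $u=u_0\in B$, with $\bar v$ at the starting level and with $v-\bar v=w\in W$. Stop when $\bar v$ reaches the final level in the last exit.*

*As $\ell\to\infty$, the final value of $(u,v-\bar v)$ converges in $C^1(B\times W)$ to $(\Gamma_n\circ\dots\circ\Gamma_1(u_0),0)$. The solution lies in holds except for one passage through each stage. Each passage has duration independent of $\ell$, and converges uniformly to a passage with constant initial $v$.*

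**Proof.** A hold carries a state $(u,\bar v+w)$ to the level $y$ by the map

$$
(u,\bar v,w)\mapsto(u,\,e^{t\nabla^2}w),\qquad t=(y-\bar v)/\gamma .
$$

For $t\ge1$, both $e^{t\nabla^2}$ and $\nabla^2e^{t\nabla^2}$ have norm $e^{-t}$ on $Y$. As the length of the hold grows, this map therefore converges to $(u,0)$ in $C^1$ on bounded sets.

Take $y$ to be the level $v_0$ of the next stage, and then apply the time-$t_*$ map of that stage. By Lemma 1, this map has bounded first and second derivatives near the relevant data with constant $v$. The chain rule and induction complete the proof. $\square$

Let $\mathcal G$ be the set of smooth maps $T:X\to X$, with derivatives bounded on bounded sets, that are limits in $C^1(B)$ of actions of unit gates working on $B$, for every ball $B$. Joining two unit gates gives a unit gate, so $\mathcal G$ is closed under composition by Lemma 2. Among smooth maps with such bounds, $\mathcal G$ is also closed under $C^1$ approximation on balls.

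### 4.2 Elementary maps

**Lemma 3.** *Let $\theta$ be an increasing smooth diffeomorphism of $\mathbb R$. Then $u\mapsto\theta\circ u$ is the action of a gate with any prescribed positive speeds, and it belongs to $\mathcal G$. During the passage, $u(\xi,t)$ lies between $u_0(\xi)$ and $\theta(u_0(\xi))$.*

**Proof.** Put $\theta_s:=(1-s)\,\mathrm{id}+s\theta$ for $0\le s\le1$. Let $s(v)$ be a smooth step from $0$ to $1$, and let $g=g(v)>0$ interpolate between the two speeds. Set

$$
f(u,v):=s'(v)\,g(v)\,(\theta-\mathrm{id})\bigl(\theta_{s(v)}^{-1}(u)\bigr).
$$

If $v$ is initially constant in space, it remains so, and $u(t)=\theta_{s(v(t))}\circ u_0$. $\square$

The next lemma supplies all the spatial coupling that we need.

**Lemma 4.** *If $(m_k)_{k\ge0}$ is a convergent sequence of nonnegative numbers, then $\sum_km_kP_k\in\mathcal G$.*

**Proof.** For $H,\chi\in C_c^\infty(\mathbb R)$ and small $\varepsilon$, consider the unit gate

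$$
f=H'(v),\qquad g=1+\varepsilon\chi(v)\bigl(u-H(v)\bigr).
$$

It has the homogeneous solution $u=H(t)$, $v=t$. Hence it works on a small ball about $0$, and its action satisfies $\Gamma(0)=0$. As $\eta\to0$, the rescaled actions $\eta^{-1}\Gamma(\eta u)$ converge to $D\Gamma(0)u$ in $C^1$ on balls. Thus $D\Gamma(0)\in\mathcal G$.

The operator $D\Gamma(0)$ multiplies mode $k$ by the final value of $y$ in

$$
\dot y=H''(t)\,w,\qquad \dot w=-k^2w+\varepsilon\chi(t)\bigl(y-H'(t)w\bigr),
$$

where $y=1$ and $w=0$ before the supports of $H$ and $\chi$. Since $e^{-k^2t}\le1$, variation of constants and Gronwall's inequality bound $y$ and $w$ uniformly in $k$. It follows that $w=O(\varepsilon)$ and $y=1+O(\varepsilon)$. Substituting once more, the multiplier is $1+\varepsilon q_k+O(\varepsilon^2)$ uniformly in $k$, where

$$
q_k=\iint_{s<t}H''(t)\,\chi(s)\,e^{-k^2(t-s)}\,ds\,dt.\tag{2}
$$

Take $\varepsilon=1/n$, compose $n$ copies and let $n\to\infty$. This gives $\sum_ke^{q_k}P_k\in\mathcal G$.

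Let $\mathcal Q$ be the set of real null sequences $q$ such that $\sum_ke^{\lambda q_k}P_k\in\mathcal G$ for all $\lambda\in\mathbb R$. It is a closed subspace of the space $c_0$ of null sequences. It contains all the sequences (2), since they tend to zero and depend linearly on $H$.

Suppose that $(b_k)\in\ell^1$ annihilates $\mathcal Q$. Put $C(t):=\sum_kb_ke^{-k^2t}$ for $t>0$ and $C(t):=0$ for $t\le0$. Then $\iint H''(t)\chi(s)C(t-s)\,ds\,dt=0$ for all $H$ and $\chi$, so $C''=0$ on $\mathbb R$ in the sense of distributions. An affine function that vanishes on a half-line is zero, so $C=0$. Letting $t\to\infty$ gives $b_0=0$, $b_1=0$, and so on. By the Hahn–Banach theorem, $\mathcal Q=c_0$.

Positive multiples of the identity belong to $\mathcal G$ by Lemma 3. We therefore obtain all positive sequences with a positive limit. The remaining sequences are uniform limits of these. $\square$

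Call a monomial $a^\nu=\prod_{j\in J}a_j^{\nu_j}$ *$k$-resonant* if $k$ is a signed sum $\pm j\pm j'\pm\cdots$ in which each $j\in J$ occurs exactly $\nu_j$ times. A polynomial is $k$-resonant if all its monomials are. The monomials $1$, $a_0$ and $a_j^2$ are $0$-resonant. The product of a $0$-resonant and a $k$-resonant polynomial is $k$-resonant.

**Lemma 5.** *The following maps belong to $\mathcal G$.*

*(a) The shear $u\mapsto u+Q(u)\phi_k$, where $J$ is finite, $k\notin J$, and $Q$ is a $k$-resonant polynomial in $(a_j)_{j\in J}$.*

*(b) The map $u\mapsto\theta(\bar u)+\theta'(\bar u)(u-\bar u)$, where $\theta$ is as in Lemma 3.*

**Proof.** (a) Fix numbers $s_j>0$ for $j\in J$, an integer $p\ge0$ and $b\in\mathbb R$. Let $S_\varepsilon$ multiply mode $j\in J$ by $s_j$, mode $k$ by $\varepsilon$, and all other modes by $\sqrt\varepsilon$. By Lemma 4, $S_\varepsilon^{\pm1}\in\mathcal G$. As $\varepsilon\to0$, we have $S_\varepsilon\to S_0:=\sum_{j\in J}s_jP_j$ and $\varepsilon S_\varepsilon^{-1}\to P_k$ in operator norm.

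Given a ball, choose $\varphi\in C_c^\infty(\mathbb R)$ equal to $bx^p$ on a sufficiently large interval. For small $\varepsilon$, the function $\theta_\varepsilon:=\mathrm{id}+\varepsilon\varphi$ is an increasing diffeomorphism, and

$$
S_\varepsilon^{-1}\theta_\varepsilon(S_\varepsilon u)=u+\varepsilon S_\varepsilon^{-1}\varphi(S_\varepsilon u)\longrightarrow u+b\,P_k\bigl((S_0u)^p\bigr)
$$

in $C^1$ on the ball. Hence the limit belongs to $\mathcal G$.

Since $k\notin J$, composing two shears adds their polynomials. The polynomials $Q$ all of whose multiples give shears in $\mathcal G$ thus form a vector space. It contains

$$
\sum_{|\nu|=p}\frac{p!}{\nu!}\,s^\nu\,\kappa_\nu\,a^\nu,\qquad \kappa_\nu:=a_k\Bigl(\prod_{j\in J}\phi_j^{\nu_j}\Bigr),
$$

for every $s\in(0,\infty)^J$. The functions $s^\nu$ are linearly independent, so the space contains each $a^\nu$ with $\kappa_\nu\ne0$. Expanding the cosines into exponentials shows that $\kappa_\nu>0$ exactly when $a^\nu$ is $k$-resonant.

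(b) Take $S_\varepsilon:=P_0+\varepsilon(I-P_0)$. Taylor's formula gives $S_\varepsilon^{-1}\theta(S_\varepsilon u)=\theta(\bar u)+\theta'(\bar u)(u-\bar u)+O(\varepsilon)$ in $C^1$ on balls. $\square$

### 4.3 Closing the loop

A gate carries $v$ upward, so a cycle also needs a path back down. Diffusion distorts the profile where that path turns. We shrink the profile until the distortion is linear, and then cancel the distortion in advance.

**Proposition 1.** *Let $T\in\mathcal G$, let $B$ be bounded and let $\delta>0$. Then a polynomial system realizes $T$ on $B$ within $\delta$ in $C^1$. If the profiles in $B$ and $T(B)$ have a common positive lower bound, the system can be chosen to be a mass-action system, with these solutions positive.*

**Proof.** Choose $R\ge2$ such that $|u|$ and $|T(u)|$ are at most $R-1$ pointwise for all $u\in B$. Put $D:=R+2$ and $\gamma:=\delta/4$.

**Step 1: The turns.** Let $\alpha$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Let $\beta$ be smooth and odd, positive on $(0,\infty)$ and equal to $1$ on $[1,\infty)$. For $s>0$, the *upper turn* is the stage

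$$
F_s:=\bigl(-s\,\alpha(sv),\ \beta(u+D)\bigr).
$$

Its entrance is $\{|u|<1,\ v<0\}$, with speed $1$. Its exit is $\{|u+2D|<1,\ v<0\}$, with speed $-1$.

Homogeneous solutions conserve $\int_0^{u+D}\beta+\int_0^{sv}\alpha$. The level curves that leave the entrance cross the half-plane $v\ge0$ in compact arcs without equilibria, symmetric about $u=-D$. A small constant profile $x$ is therefore sent to $-2D-x$, and the stage works on a small ball about $0$.

Rescale $t$ and $v$ by the factor $s$. The derivative of the action at $0$ is then seen to be $\sum_km(k^2/s)P_k$, where $m(\lambda)$ is the final value of $y$ in

$$
\dot y=-\alpha'(v)\,w,\qquad\dot w=-\lambda w+\beta'(u+D)\,y,\qquad(y,w)(0)=(1,0).
$$

The coefficients are taken along the homogeneous orbit of $F_1$ that enters at $u=0$. The function $m$ is entire, and $m(0)=-1$. As $\lambda\to+\infty$ we have $w=O(1/\lambda)$, so $m(\lambda)\to1$. Thus $m$ has only finitely many zeros in $[0,\infty)$. Fix $s$ so that $m(k^2/s)\ne0$ for all $k\ge0$.

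The *lower turn* is the image of the upper turn under $(u,v)\mapsto(-2D-u,-v)$. The composition $\Lambda$ of the two actions is defined near $0$ and satisfies

$$
\Lambda(0)=0,\qquad D\Lambda(0)=M:=\sum_km(k^2/s)^2P_k .
$$

The operator $M$ is invertible, and $M^{-1}\in\mathcal G$ by Lemma 4.

**Step 2: The chain.** Since $M^{-1}T\in\mathcal G$, we can fix a unit gate that works on $B$ and whose action $\Gamma$ makes $M\Gamma$ as close to $T$ in $C^1(B)$ as we wish. For small $\eta>0$, consider five stages in the following order.

1. The gate $u\mapsto\eta u$ of Lemma 3, with entrance speed $\gamma$ and exit speed $1$.
2. The rescaled unit gate with action $\eta\Gamma(u/\eta)$.
3. The upper turn.
4. The lower turn.
5. The gate $u\mapsto u/\eta$ of Lemma 3, with entrance speed $1$ and exit speed $\gamma$.

Their composite action is $\eta^{-1}\Lambda(\eta\Gamma(u))$, which tends to $M\Gamma$ in $C^1(B)$ as $\eta\to0$. Fix a small $\eta$. Then $|u|\le R-\tfrac12$ during all three gates. For gates 1 and 5 this follows from Lemma 3, and in gate 2 we have $u=O(\eta)$.

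**Step 3: One planar field.** Along the $v$-axis place, from bottom to top, a level $v_-$, gate 5, the level $c$, gate 1, gate 2 and a level $v_+$. Leave a gap of length $\ell$ between consecutive items. Let $(f_G,g_G)$ be the field of the three joined gates. Let $\chi(u)$ be a cutoff that equals $1$ on $[-R,R]$ and is supported in $(-R-1,R+1)$. Define

$$
\begin{aligned}
f&:=-s\,\alpha\bigl(s(v-v_+)\bigr)+s\,\alpha\bigl(s(v_--v)\bigr)+\chi(u)f_G(u,v),\\
g&:=\beta(u+D)+\chi(u)\bigl(g_G(u,v)-1\bigr).
\end{aligned}
$$

On $[-R,R]\times[v_-,v_+]$ this is the field of the gates. Above gate 2 and below gate 5 it is the field of the corresponding translated turn. On $\{|u+2D|<1\}\times[v_-,v_+]$ it equals $(0,-1)$, and this descending hold joins the two turns.

Apply Lemma 2, starting and ending at the level $c$. Each passage stays within a $v$-distance of its stage that is independent of $\ell$. For large $\ell$, the mean $\bar v$ therefore equals $c$ only at the start, once in the descending hold, and at the end, and each crossing is transversal. The solution completes a cycle, and Definition 1(a) holds in $C^1$.

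The first and last holds each take time $\ell/\gamma+O(1)$, and $u$ is frozen in them. The rest of the cycle takes time $8\ell+O(1)$. Its share of the cycle tends to $4\gamma/(1+4\gamma)<\delta$, which gives Definition 1(b). Fix $\ell$.

**Step 4: Polynomial kinetics.** The solutions take values in a compact rectangle. Approximate $F$ by polynomials in $C^3$ on a larger rectangle. By Lemma 1 and the transversality of the three crossings, the conclusions persist.

Suppose now that $B$ and $T(B)$ have a lower bound $b>0$. We may assume $\delta<b/2$. Before approximating, translate $v$ so that it is positive, and replace $u$ by $\zeta(u)$. Here $\zeta:\mathbb R\to(0,\infty)$ is an increasing diffeomorphism that equals the identity on $[b/2,\infty)$. Since $u$ does not diffuse, the new variables satisfy a system of the form (1), and the properties in Definition 1 are unchanged. The solutions now take values in a compact subset of the open positive quadrant. Approximate $f/u$ and $g/v$ by polynomials near that set. $\square$

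## 5. Conditions for Realizability

### 5.1 Necessary and sufficient condition

**Theorem 1.** *A continuous map $T:X\to X$ is realizable if and only if the following two conditions hold.*

*(S) For every $d\ge1$ and $u\in X_d$, we have $T(u)\in X_d$ and $T(\sigma_du)=\sigma_dT(u)$.*

*(M) The restriction of $T$ to the constant profiles is nondecreasing.*

Condition (S) implies that $T$ maps constants to constants, since $\bigcap_dX_d=\mathbb R$. Near primitive profiles only the reflection $\sigma_1$ matters, and derivatives can be approximated too.

**Theorem 2.** *Let $\Psi:E_K\to E_K$ be a $C^1$ map that commutes with $\sigma_1$. Let $B\subset X$ be bounded, with $\Pi_KB$ contained in a compact set of primitive profiles of $E_K$. Then, for every $\delta>0$, a polynomial system realizes $T:=\Psi\circ\Pi_K$ on $B$ within $\delta$ in $C^1$.*

In both theorems a mass-action system can be used whenever the profiles in $B$ and $T(B)$ have a common positive lower bound. The proofs rest on the following lemma, which is proved in the Appendix.

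**Lemma 6.** *Let $J$ be finite, let $C\subset E_J$ be compact and let $k\ge0$.*

*(a) Suppose that $\sigma_d(C\cap X_d)\subset C$ for all $d$, and that $G:C\to X$ is continuous and satisfies (S) on $C$. Then $a_k\circ G$ is a uniform limit on $C$ of $k$-resonant polynomials.*

*(b) Suppose that $C=\sigma_1C$ consists of primitive profiles, and that $G$ is a $C^1$ map from a neighborhood of $C$ in $E_J$ to $X$ that commutes with $\sigma_1$. Then $a_k\circ G$ is a limit in $C^1(C)$ of $k$-resonant polynomials.*

**Proof of Theorem 1.**

**Necessity.** Composition with smooth functions and the heat semigroup both preserve $X_d$ and commute with $\sigma_d$. Moreover, $\sigma_d$ preserves the mean. For $u\in X_d$, uniqueness of solutions therefore gives $\mathcal R(u,0)\in X_d\times X_d$ and $\mathcal R(\sigma_du,0)=\sigma_d\mathcal R(u,0)$. Take $B=\{u,\sigma_du\}$ and let $\delta\to0$ to obtain (S).

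Next let $B$ be a compact interval of constants, and take $w=0$. The solutions are those of a planar differential equation. If $x_1(x)$ is the return point of $x\in B$, Liouville's formula gives

$$
x_1'(x)=\frac{g(x,c)}{g(x_1(x),c)}\exp\int_0^\tau\operatorname{div}F\,dt>0 .
$$

A limit of increasing functions is nondecreasing, so (M) holds. This part of the proof applies to all smooth kinetics.

**Sufficiency.** The map $\Psi:=\Pi_KT|_{E_K}$ satisfies (S) and (M), and $\Psi\circ\Pi_K\to T$ uniformly on compact sets as $K\to\infty$. By Proposition 1, it suffices to approximate $\Psi\circ\Pi_K$ by maps in $\mathcal G$, uniformly on $\Pi_K^{-1}(C)$, where $C$ is a closed ball about $0$ in $E_K$.

We copy the input into unused modes, erase it, and write the output from the copy. Choose distinct odd primes $p_1,p_2,p_3>K$. For $u\in E_K$ put

$$
r(u):=\sum_{j=1}^Ka_j(u)\bigl(\phi_{p_1j}+\phi_{p_2j}+\bar u\,\phi_{p_3j}\bigr).\tag{3}
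$$

The $3K$ indices in (3) are distinct and exceed $K$. Let $J$ be the set of these indices. The map $r$ vanishes exactly on the constants. On the other profiles it has the smooth left inverse

$$
r^-(y):=\frac{\sum_ja_{p_1j}(y)\,a_{p_3j}(y)}{\sum_ja_{p_1j}(y)^2}+\sum_{j=1}^Ka_{p_1j}(y)\,\phi_j .
$$

Since $\gcd(p_1j,p_2j)=j$, we have $r(u)\in X_d$ if and only if $u\in X_d$. Since the primes are odd, $r(\sigma_du)=\sigma_dr(u)$ in that case.

Let $\psi$ be the restriction of $\Psi$ to the constants. By (M), there is an increasing smooth diffeomorphism $\theta$ of $\mathbb R$ that is arbitrarily close to $\psi$ on the range of $\bar u$ over $C$. Define $G$ on $r(C)$ by

$$
G(r(u)):=\Psi(u)-\psi(\bar u).
$$

This is well defined because the right side vanishes on constants. It is continuous because $r:C\to r(C)$ is a quotient map. By the properties of $r$, the pair $(r(C),G)$ satisfies the hypotheses of Lemma 6(a). So does $C$ with the map $u\mapsto r(u)/\theta'(\bar u)$.

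Apply $\Pi_K$, call the result $u$, and continue as follows:

$$
\begin{aligned}
u&\ \mapsto\ u+\frac{r(u)}{\theta'(\bar u)}\ \mapsto\ \bar u+\frac{r(u)}{\theta'(\bar u)}\ \mapsto\ \theta(\bar u)+r(u)\\
&\ \mapsto\ \theta(\bar u)+G(r(u))+r(u)\ \mapsto\ \theta(\bar u)+G(r(u)).
\end{aligned}\tag{4}
$$

The result is $\Psi(u)+\theta(\bar u)-\psi(\bar u)$, which is close to $\Psi(u)$.

The projection $\Pi_K$ and the second and fifth arrows are multipliers from Lemma 4. The third arrow is the map of Lemma 5(b). The first arrow writes from the modes $0,\dots,K$ into the modes in $J$, and the fourth writes in the opposite direction. By Lemmas 6(a) and 5(a), each of these two arrows is approximated by a finite composition of shears.

Fix the polynomial approximation of $G$ first. All maps after the first arrow are then uniformly continuous on bounded sets. A sufficiently accurate approximation of the first arrow now gives the required element of $\mathcal G$. $\square$

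**Proof of Theorem 2.** Choose a compact set $C=\sigma_1C\subset E_K$ of primitive profiles that contains $\Pi_KB$. Then $r(C)$ is also compact, invariant under $\sigma_1$, and primitive. Use (4) with $\theta=\mathrm{id}$ and $G:=(\Psi-P_0)\circ r^-$. The result is exactly $\Psi(u)$ near $C$.

The maps $r$ and $G$ are $C^1$ near $C$ and $r(C)$ respectively, and both commute with $\sigma_1$. By Lemma 6(b), we may approximate first $G$ and then $r$ in $C^1$ by resonant polynomials. By the chain rule, the resulting elements of $\mathcal G$ approximate $\Psi\circ\Pi_K$ in $C^1(B)$. Proposition 1 completes the proof. Its last assertion gives the mass-action versions of both theorems. $\square$

### 5.2 Dispersion relations and attractors

**Theorem 3.** *Let $(m_k)_{k\ge0}$ be a convergent sequence of nonnegative numbers with $m_0<1$, and let $\delta>0$. Then some mass-action system (1) has a positive homogeneous limit cycle with $|\rho_k-m_k|<\delta$ for all $k\ge0$. In particular, every nonempty finite set of positive integers is exactly the set of unstable modes of some Type-I Turing unstable cycle.*

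**Proof.** By Lemmas 3 and 4, the map $T(u):=2+\sum_km_kP_k(u-2)$ belongs to $\mathcal G$. Apply Proposition 1 on a small closed ball about the constant $2$, with accuracy $\delta'$. For small $\delta'$, the return map contracts an interval of constants into itself. Its fixed point is a homogeneous limit cycle.

A perturbation in a mode $k\ge1$ does not change the return time to first order. On that mode, $D\mathcal R$ is therefore the monodromy matrix of $\Sigma_k$, and it is within $\delta'$ of $\operatorname{diag}(m_k,0)$. On mode $0$, $D\mathcal R$ equals $\rho_0$. The spectral radius is uniformly continuous on bounded sets of $2\times2$ matrices, which proves the first claim. For the second, take $m_k=2$ on the given set, $m_k=0$ elsewhere, and $\delta=1/2$. $\square$

**Theorem 4.** *Let $N$ be a closed smooth manifold, possibly a finite set, and let $h$ be a smooth diffeomorphism of $N$. Let $U:N\to C([0,\pi])$ be a continuous family of positive profiles, and let $\delta>0$. Then there are a mass-action system (1) with return map $\mathcal R$, a $C^1$ embedding $e:N\to X\times Y$, and a $C^1$ diffeomorphism $\tilde h$ of $N$ with the following properties.*

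*(I) $\mathcal R\circ e=e\circ\tilde h$, and $\tilde h$ is $\delta$-close to $h$ in $C^1$.*

*(II) The manifold $e(N)$ attracts a neighborhood in $X\times Y$ exponentially under $\mathcal R$.*

*(III) The $u$-component of $e(y)$ is uniformly within $\delta$ of $U(y)$. During the cycle that starts at $e(y)$, the profile $u$ is uniformly within $\delta$ of $U(y)$ or of $U(\tilde h(y))$, except for a fraction of the time less than $\delta$.*

**Proof.** We use the persistence theorem for normally attracting manifolds (see [9], and [2] for maps of Banach spaces) in the following form.

> Let $N'$ be a compact smooth submanifold without boundary of a Hilbert space, let $\mathrm{pr}$ be the retraction of a tubular neighborhood onto $N'$, and let $h'$ be a diffeomorphism of $N'$. Every map sufficiently $C^1$-close to $h'\circ\mathrm{pr}$ on that neighborhood has an invariant $C^1$ manifold that attracts a neighborhood exponentially. This manifold tends to $N'$ in $C^1$ as the perturbation tends to zero.

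The normal derivative of $h'\circ\mathrm{pr}$ is zero, so the usual rate condition holds automatically.

Embed $N$ in some $\mathbb R^q$. By truncated cosine approximation and a partition of unity, choose a smooth map $U_1:N\to E_{K_0}$ that is uniformly close to $U$. Take an odd $n>K_0$, put $K:=n+1+q$, and for small $\varepsilon>0$ define

$$
\iota(y):=U_1(y)+\varepsilon\Bigl(\phi_n+\phi_{n+1}+\sum_{i=1}^qy_i\,\phi_{n+1+i}\Bigr).
$$

This is an embedding of $N$ into $E_K$ by positive profiles uniformly close to $U(y)$.

Let $C$ be a thin closed tubular neighborhood of $\iota(N)$ in $E_K$. On $C$ we have $a_n>0$ and $a_{n+1}>0$, so its profiles are primitive. Choose a smooth map $\Psi_0:E_K\to E_K$ that is supported in $\{a_n>0\}$ and equals $\iota\circ h\circ\iota^{-1}\circ\mathrm{pr}$ near $C$. Since $\sigma_1$ reverses the sign of $a_n$, the map $\Psi:=\Psi_0+\sigma_1\Psi_0\sigma_1$ agrees with $\Psi_0$ near $C$. It also commutes with $\sigma_1$.

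Let $B:=\{u:\Pi_Ku\in C,\ \|u-\Pi_Ku\|\le\varepsilon'\}$, with $\varepsilon'>0$ so small that these profiles have a positive lower bound. The set $B\times W$ is a fixed tubular neighborhood of $\iota(N)\times\{0\}$. Theorem 2 gives mass-action systems whose return maps are arbitrarily $C^1$-close to $(\Psi\circ\Pi_K,0)$ on it. The persistence theorem yields (I) and (II), with $e$ close to $(\iota,0)$. Property (III) follows from Definition 1(b). $\square$

**Remark 2.** If $N$ is a point, Theorem 4 gives a periodic solution that is orbitally asymptotically stable in $H^1$ and approximately displays any given positive continuous pattern. If $N$ is finite, any finite sequence of such patterns is displayed in cyclic order. Hyperbolic attractors persist under small $C^1$ perturbations, so every hyperbolic attractor of $h$ is topologically conjugate to an attractor of $\mathcal R$. For example, a hyperbolic automorphism of a torus gives a chaotic attractor with the dimension and entropy of that automorphism.

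## 6. Example: From Turing Instability to a Prescribed Pattern

Let $U=\sum_{k=0}^KU_k\phi_k$ with $U_1\ne0$. Such profiles are dense. Put $x(u):=a_1(u)/U_1$, and define

$$
\vartheta(x):=x+\frac{x-x^5}{100},\qquad T(u):=\sum_{k=0}^KU_k\,\vartheta(x(u))^k\,\phi_k .
$$

The map $T$ belongs to $\mathcal G$, because it is the following composition of multipliers and resonant shears.

1. Apply $P_1$, and write $x^2$ and $x^3$ into modes $2$ and $3$.
2. Multiply mode $1$ by $1.01$, and add $-U_1a_2a_3\phi_1/100$. This shear is resonant because $3-2=1$.
3. Apply $P_1$, and write $U_kx^k$ into each mode $k\le K$ with $k\ne1$, using the new value of $x$.

We have $x(T(u))=\vartheta(x(u))$. The function $\vartheta$ is increasing on $[-2,2]$ and maps this interval into its interior. Its fixed point $0$ is repelling, and all other orbits tend to the hyperbolic attracting fixed points $\pm1$.

Let $B:=\{\|u\|\le R,\ |x(u)|\le2\}$, with $R$ so large that $\|T(u)\|\le R-1$ on $B$. By Proposition 1, a polynomial system realizes $T$ on $B$ within a small $\delta$ in $C^1$. Its return map sends the convex set $B\times W$ into itself.

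Since $DT=1.01\,P_1$ at the constants, the proof of Theorem 3 gives a homogeneous limit cycle that is Type-I Turing unstable, with $k=1$ as its only unstable mode. The return map also has attracting fixed points near $(U,0)$ and $(\sigma_1U,0)$. Their basins contain neighborhoods that do not depend on $\delta$. An orbit that ever has $|x|\ge1/10$ follows an orbit of $T$ for a bounded number of cycles and enters one of these neighborhoods.

Every other orbit stays in the region $|x|<1/10$, where $\vartheta'\ge1.009$. Suppose that two such orbits start at points that differ by a nonzero multiple of $(\phi_1,0)$. Fix a large constant $C$, and then take $\delta$ small. By the mean value inequality, the difference $\Delta$ of the two orbits stays in the cone $\|\Delta\|\le C|x(\Delta)|$, and $|x(\Delta)|$ grows by a factor of at least $1.005$ in each cycle. This contradicts boundedness.

Hence each line in $B\times W$ parallel to $(\phi_1,0)$ contains at most one exceptional point. All other initial states in $B\times W$ converge to a stable cycle that approximately displays $U$ or its mirror image.

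## 7. Conclusion

We have determined, up to approximation on compact sets, the return maps of reaction-diffusion systems on an interval with one immobile and one diffusing molecule. They are constrained only by symmetry and by monotonicity on constant profiles. As a consequence, two molecules with mass-action kinetics support Type-I Turing instability of a limit cycle, stable patterns close to any positive shape, and arbitrary hyperbolic attractors. The requirement of three molecules in [17] is thus a property of equilibria.

The results establish existence. They give no bound on the order of the reactions or on the length of the cycle, and they describe only the stated sets of initial data. It remains open how much of this behavior survives when the reaction order is bounded.

## Appendix: Proof of Lemma 6

Write $\psi:=a_k\circ G$.

**Part (a).** We follow the localization argument for modules of continuous functions [18]. Call two points of $C$ equivalent if every $0$-resonant polynomial takes the same value at both. We first show that on the class of any $u\in C$, the function $\psi$ agrees with a $k$-resonant polynomial. A point $u'$ in this class has the same mean as $u$, and $a_j(u')=\pm a_j(u)$ for all $j$.

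**Case 1: $u$ is constant.** The class is $\{u\}$, and $G(u)$ is constant by (S). Use the constant polynomial $\psi(u)$ if $k=0$, and the zero polynomial otherwise.

**Case 2: $u$ is not constant.** Let $J_u:=\{j\ge1:a_j(u)\ne0\}$ and $d:=\gcd J_u$. Write $a_j(u')=\epsilon_ja_j(u)$ for $j\in J_u$, with $\epsilon_j=\pm1$.

If integers $n_j$ satisfy $\sum_{j\in J_u}n_jj=0$, then $\prod_ja_j^{|n_j|}$ is $0$-resonant and nonzero at $u$. Hence $\prod_j\epsilon_j^{n_j}=1$. It follows that $\sum_jn_jj\mapsto\prod_j\epsilon_j^{n_j}$ is a well-defined homomorphism $d\mathbb Z\to\{\pm1\}$. There are only two such homomorphisms, so $u'\in\{u,\sigma_du\}$.

If $d\nmid k$, then $\psi$ vanishes at both points by (S), and we use the zero polynomial. If $d\mid k$, write $k=\sum_{j\in J_u}n_jj$. The monomial $\prod_ja_j^{|n_j|}$ is $k$-resonant and nonzero at $u$. Under $\sigma_d$, both this monomial and $\psi$ are multiplied by $(-1)^{k/d}$. A multiple of the monomial therefore agrees with $\psi$ on the class.

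The classes are the fibers of the continuous map that lists the values of all $0$-resonant monomials. They therefore form a compact Hausdorff space, and the quotient map is closed. Given $\varepsilon>0$, we can cover this space by finitely many open sets $O_i$ and choose $k$-resonant polynomials $Q_i$ with $|\psi-Q_i|<\varepsilon$ over $O_i$. A subordinate partition of unity $(\chi_i)$ gives $|\psi-\sum_i\chi_iQ_i|<\varepsilon$ on $C$. By the Stone–Weierstrass theorem, each $\chi_i$ is a uniform limit of $0$-resonant polynomials. Their products with $Q_i$ are $k$-resonant, which proves (a).

**Part (b).** Let $\mathcal I$ be the family of subsets of $J\setminus\{0\}$ with greatest common divisor one, and put

$$
\omega:=\sum_{I\in\mathcal I}\ \prod_{j\in I}a_j^2 .
$$

Then $\omega\circ\sigma_1=\omega$, and $\omega>0$ on $C$. We claim that there is a single exponent $p$ such that $\omega^pa^\nu$ is $k$-resonant whenever $\sum_jj\nu_j\equiv k\pmod2$.

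Multiplication by squares preserves resonance, so it suffices to treat the finitely many $\nu\in\{0,1\}^J$ with this parity. For each such $\nu$ and each $I\in\mathcal I$, write the even number $k-\sum_jj\nu_j$ as $2\sum_{j\in I}n_jj$. Let $n\ge1$ bound all the $|n_j|$ that occur. Then $a^\nu\prod_{j\in I}a_j^{2n}$ is $k$-resonant. For $p:=n|\mathcal I|$, every monomial of $\omega^p$ is a square times $\prod_{j\in I}a_j^{2n}$ for some $I\in\mathcal I$. This proves the claim.

By the Weierstrass theorem, approximate $\psi/\omega^p$ in $C^1(C)$ by a polynomial $Q$. Since $\psi\circ\sigma_1=(-1)^k\psi$, we may replace $Q$ by $\tfrac12\bigl(Q+(-1)^kQ\circ\sigma_1\bigr)$. All its monomials then satisfy $\sum_jj\nu_j\equiv k\pmod2$. Hence $\omega^pQ$ is $k$-resonant, and it approximates $\psi$ in $C^1(C)$. $\square$
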